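# Validating Collective Classification Using Causal Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a growing network, the labeled nodes tend to be old and the nodes to be classified tend to be new. New nodes depend on old ones, so the two groups are not exchangeable, and holdout error bounds fail. We prove finite-sample error bounds for this setting. They apply to any collective classifier and any unknown local growth rule, given the partial order that records which arrivals could have affected which. For every partial order, the bound range is within a constant factor of the best that any method can achieve from a slightly smaller fraction of the labels. The main tool is an exponential moment inequality for random linear extensions of arbitrary partial orders.

## 1 Introduction

A network's members shape its later members. People join because of friends who have joined, papers cite earlier papers, and web pages copy links from other pages. Labels take time to obtain. So a collective classifier [1] is often checked on old nodes and used on new ones, whose links, inputs, and labels depend on the very nodes used for the check.

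Models of such growth include preferential attachment [2] and copying [3]. Several attachment models have a known symmetry: given the final graph, all feasible arrival orders are equally likely. It has been used to study and reconstruct network histories [4, 5]. The same symmetry appears for causal sets [6], and the idea of commuting independent steps comes from trace theory [7].

Bax, Li, Sonmez, and Cataltepe [8] posed the problem of validating an arbitrary collective classifier on one network that grows by accretion. They solved it when the validation nodes and the nodes to be classified form a *cohort*, meaning that the split between them is uniformly random. This requirement generally fails if some of those nodes influence the arrival of others. We remove it. Under any local growth rule, the arrival order is a uniformly random linear extension of a causal partial order. We show that, for *every* partial order, an initial segment of such an extension supports validation about as well as an independent sample with the same inclusion probabilities. No assumption is made about mixing, degrees, or the locality or stability of the classifier.

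Other guarantees for a single network assume weak dependence and a stable classifier [9] or exchangeability [10, 11, 12], or they lose a term that measures the failure of exchangeability [13, 14]. Weighted conformal methods use known likelihood ratios to obtain marginal coverage for a test point [15]. Dependency-graph inequalities [16] do not give our result, since arrival times can be dependent throughout a connected component of the order. For worst-case data under a known sampling distribution, Chen, Valiant, and Valiant [17] compute an estimator whose mean squared error is nearly best among semilinear estimators. For our sampling distributions, we obtain an explicit range, exponential confidence, and a comparison with all estimators. We use Horvitz–Thompson weights [18] and the disagreement step of [8]. To our knowledge, these are the first finite-sample bounds for arbitrary collective classifiers on the later arrivals of such networks.

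The technique has three requirements. The growth rule must not depend on a clock. The validator must know the causal order, which for preferential attachment can be read from the links. And the nodes to be classified must already be in the network. Section 3 discusses how to apply the bounds.

## 2 Results

We first prove a probably approximately correct (PAC) bound over random arrival orders (Theorem 1). Next we show that local growth produces such orders (Theorem 4) and derive rates (Corollaries 5 and 6). Then we prove a matching lower bound for every partial order (Theorem 7).

The approach is to weight each validation error by the inverse probability that its node would have arrived early. This estimates the number of errors made by a holdout classifier. Disagreement then transfers the estimate to the classifier that uses all available labels.

Let $C$ be the $c$ most recent nodes of a network. The first $v$ of them to arrive form the labeled validation set $V$. The other $w=c-v\ge1$ form the unlabeled working set $W$. A *linear extension* of a partial order $\prec$ on $C$ is a listing of $C$ in which $z$ comes before $z'$ whenever $z\prec z'$.

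Call $(C,\prec)$ an *ordered cohort* if, given $\prec$ and the network with all its links, inputs, and labels, the arrival order of $C$ is uniform over the linear extensions of $\prec$. The cohorts of [8] are the case in which no two nodes are comparable.

Let $g^*$ be any classifier. Let $g_\emptyset$ be any classifier that uses neither the labels in $C$ nor the arrival order within $C$, including the split into $V$ and $W$. It may use all links, all inputs, and all other labels. Let $d$ be the number of nodes in $W$ on which $g^*$ and $g_\emptyset$ disagree. Set $\ell_z=1$ if $g_\emptyset$ misclassifies $z$ and $\ell_z=0$ otherwise, and write $E_S=\sum_{z\in S}\ell_z$. The goal is to bound $Pr_W\{g^*\ne y\}$, the fraction of $W$ that $g^*$ misclassifies.

For real $\tau$, let $\sigma(\tau)=1/(1+e^{-\tau})$. Draw $B\sim\mathrm{Bin}(c,\sigma(\tau))$ independently of everything else, and let $I(\tau)$ be the first $B$ arrivals in $C$. Given $\prec$, define

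$$\pi_z(\tau)=Pr\{z\in I(\tau)\}.$$

This function is positive and nondecreasing, and it is determined by $\prec$. Call $\tau$ *admissible* if $Pr\{B>v\}\le\delta/2$. For $\lambda>0$, define

$$e_z=\frac{\pi_z\big(\tau+\lambda/\pi_z(\tau)\big)-\pi_z\big(\tau-\lambda/\pi_z(\tau)\big)}{\pi_z(\tau)},\qquad K=\{z\in C:e_z\le1\}, \tag{1}$$

$$T=\sum_{z\in I(\tau)\cap K}\frac{\ell_z}{\pi_z(\tau)},\qquad \Delta=\frac{\ln(4/\delta)}{\lambda}+\sum_{z\in C}\min(1,e_z). \tag{2}$$

The validator can compute $T$ whenever $B\le v$. Let $\Delta^*$ be the infimum of $\Delta$ over admissible $\tau$ and $\lambda>0$.

**Theorem 1** *Let $(C,\prec)$ be an ordered cohort, and let $0<\delta<1$. Choose an admissible $\tau$ and $\lambda>0$, possibly depending on $\prec$. With probability at least $1-\delta$ over the arrival order and $B$, we have $B\le v$, $|T-E_C|\le\Delta$, and*

$$\left|Pr_W\{g^*\ne y\}-\frac{T-E_V}{w}\right|\le\frac{\Delta}{w}+\frac dw. \tag{3}$$

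*Moreover, if $\tau_0<\tau_1$ and $\tau_1$ is admissible, then*

$$\Delta^*\le\min_{S\subseteq C}\left\{|C-S|+\sqrt{\frac{32\ln(4/\delta)}{\tau_1-\tau_0}\sum_{z\in S}\frac1{\pi_z(\tau_0)}}\right\}. \tag{4}$$

The right side of (4) has the form one would expect if nodes were labeled independently. It charges one error for each node set aside and a square-root term for the rest.

The proof uses two lemmas. The first splits the exponential moment of any weighted sum over $I(\tau)$ into one term per node.

**Lemma 2** *For every partial order on $C$, every $\tau$, and every $t\in\mathbb R^C$,*

$$\ln\mathbb E\exp\Big(\sum_{z\in I(\tau)}t_z\Big)\le\sum_{z\in C}\int_\tau^{\tau+t_z}\pi_z(u)\,du. \tag{5}$$

We use the continuous FKG inequality [19]: if a probability density $f$ on $[0,1]^C$ satisfies $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$, then any two bounded, coordinatewise nonincreasing functions have nonnegative covariance under $f$. Applying FKG to linear extensions is due to Shepp [20]. The polytope below is Stanley's order polytope [21], and the path argument is the standard greedy bound for supermodular functions [22].

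*Proof of Lemma 2.* Draw $c$ independent uniform numbers from $[0,1]$, sort them, and assign them to the nodes in arrival order. Each linear extension corresponds to a simplex of volume $1/c!$. So the resulting vector $x$ is uniform on

$$\mathcal O=\{x\in[0,1]^C: x_z\le x_{z'}\text{ whenever }z\prec z'\}.$$

We may take $I(\tau)=\{z:x_z\le\sigma(\tau)\}$, because the size of this set is binomial and independent of the arrival order.

Let $\Psi(t)$ be the left side of (5), and let $P_t$ be the law of $x$ reweighted by $\exp(\sum_{z\in I(\tau)}t_z)$. The set $\mathcal O$ is closed under coordinatewise minimum and maximum. The reweighting factor is a product of functions of single coordinates. So the density of $P_t$ satisfies the FKG condition, and

$$\partial_z\partial_{z'}\Psi(t)=\mathrm{Cov}_{P_t}\big(1\{z\in I(\tau)\},1\{z'\in I(\tau)\}\big)\ge0. \tag{6}$$

Thus $\partial_z\Psi(t)=P_t\{z\in I(\tau)\}$ is nondecreasing in every coordinate of $t$.

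If all coordinates of $t$ equal $u$, the reweighting factor is $e^{uB}$. It leaves the arrival order uniform and independent of $B$, and it changes the law of $B$ to $\mathrm{Bin}(c,\sigma(\tau+u))$. Hence

$$\partial_z\Psi(u,\dots,u)=\pi_z(\tau+u). \tag{7}$$

Suppose $t\ge0$. Integrate along the path with coordinates $\gamma_z(u)=\min(t_z,u)$, for $u\ge0$. Since $\gamma(u)\le(u,\dots,u)$, (6) and (7) give

$$\Psi(t)=\sum_z\int_0^{t_z}\partial_z\Psi(\gamma(u))\,du\le\sum_z\int_0^{t_z}\pi_z(\tau+u)\,du.$$

Suppose $t\le0$. Use $\gamma_z(u)=\max(t_z,-u)$. Since $\gamma(u)\ge(-u,\dots,-u)$,

$$\Psi(t)=-\sum_z\int_0^{|t_z|}\partial_z\Psi(\gamma(u))\,du\le-\sum_z\int_0^{|t_z|}\pi_z(\tau-u)\,du.$$

For general $t$, the exponentials formed from $t\vee0$ and $t\wedge0$ are monotone in $x$ in opposite directions. So FKG gives $\Psi(t)\le\Psi(t\vee0)+\Psi(t\wedge0)$. $\square$

An inclusion probability can rise sharply, which makes $e_z$ large. The second lemma shows that this cannot happen at many values of $\tau$.

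**Lemma 3** *Fix $z$ and $\lambda$, and regard $e_z$ as a function of $\tau$. Then*

$$\int_{\tau_0}^\infty\min(1,e_z)\,d\tau\le\frac{8\lambda}{\pi_z(\tau_0)}. \tag{8}$$

*Proof of Lemma 3.* For $i\ge0$, let $q_i=2^i\pi_z(\tau_0)$ and $h_i=\lambda/q_i$. Let $J_i$ be the interval of points $\tau\ge\tau_0$ with $q_i\le\pi_z(\tau)<2q_i$. The points of $J_i$ within $h_i$ of an endpoint contribute at most $2h_i$ to the integral. At every other point of $J_i$, we have $[\tau-h_i,\tau+h_i]\subseteq J_i$ and

$$e_z\le\frac1{q_i}\int_{\tau-h_i}^{\tau+h_i}\pi_z'(u)\,du.$$

By Fubini's theorem, these points contribute at most $(2h_i/q_i)\int_{J_i}\pi_z'\le2h_i$. The total is at most $\sum_i4h_i=8\lambda/\pi_z(\tau_0)$. $\square$

*Proof of Theorem 1.* Condition on the network, on $\prec$, and on any randomness in $g_\emptyset$. This fixes every $\ell_z$ and leaves the arrival order uniform over linear extensions.

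Apply Lemma 2 twice, once for each sign, with $t_z=\pm\lambda\ell_z/\pi_z(\tau)$ on $K$ and $t_z=0$ elsewhere. By (1), $|\pi_z(u)-\pi_z(\tau)|\le e_z\pi_z(\tau)$ throughout the interval of integration. So the term for $z\in K$ is at most $\pm\lambda\ell_z+\lambda e_z$, and

$$\ln\mathbb E\,e^{\pm\lambda(T-E_K)}\le\lambda\sum_{z\in K}e_z.$$

By Markov's inequality, with probability at least $1-\delta/2$,

$$|T-E_K|\le\frac{\ln(4/\delta)}\lambda+\sum_{z\in K}e_z.$$

Since $0\le E_C-E_K\le|C-K|$, this implies $|T-E_C|\le\Delta$. The event $B>v$ has probability at most $\delta/2$. Now (3) follows, because $E_W=E_C-E_V$ and the error counts of $g^*$ and $g_\emptyset$ on $W$ differ by at most $d$.

For (4), note that every $\tau\in[\tau_0,\tau_1]$ is admissible. By Lemma 3, the average of $\Delta$ over this interval is at most

$$\frac{\ln(4/\delta)}\lambda+|C-S|+\frac{8\lambda}{\tau_1-\tau_0}\sum_{z\in S}\frac1{\pi_z(\tau_0)}.$$

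Minimize over $\lambda$. $\square$

Next we show that local growth produces ordered cohorts. Start from any base network. Each node has a *record*, which may hold its inputs, its label, hidden data, and pointers to other nodes. The base nodes have arbitrary nonnegative weights, with total $\omega>0$. Fix $k\ge1$ and $\alpha,\beta\ge0$. A *local growth rule* adds each node $z$ of $C$ by the following step.

1. Node $z$ receives an independent uniform seed from $[0,1]$, which also serves as its name.
2. It draws $k$ *contacts* from the existing nodes, one at a time, with probabilities proportional to their weights. Each draw adds $\beta$ to the weight of the node drawn.
3. A fixed program, given the seed and the contacts, reads records by following pointers from the contacts, for any finite number of moves. It may overwrite records it has read. It then writes the record of $z$, and $z$ receives weight $\alpha$.

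The program is arbitrary and unknown. It may depend on the base network, but it is not given the step number or the current weights. Links, inputs, and labels are read from the final records.

Equal weights with $\beta=0$ give uniform attachment, and $\beta>0$ gives preferential attachment. The program can copy links, close triangles, select among contacts by their labels, make labels depend on all of a node's ancestors, or change the labels of existing nodes.

A step *touches* the records of its contacts and all records it reads or writes. Two steps *conflict* if one writes a record that the other touches. The *causal order* $\prec$ is the transitive closure of the relation "$z$ arrives before $z'$ and their steps conflict."

**Theorem 4** *Under every local growth rule, $C$ with its causal order is an ordered cohort. So Theorem 1 also holds with probability taken over the growth of the network.*

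*Proof of Theorem 4.* Condition on the base network and on the set of seeds. A history then consists of an ordering of the seeds and a list of contacts for each seed, with each contact present before it is drawn.

Suppose node $u$ has initial weight $\omega_u$ and is drawn $n_u$ times. The probability of the history is

$$\frac1{c!}\cdot\frac{\prod_u\prod_{j=0}^{n_u-1}(\omega_u+j\beta)}{\prod_{i=0}^{c-1}\prod_{j=0}^{k-1}\big(\omega+i(\alpha+k\beta)+j\beta\big)}. \tag{9}$$

Given the contact lists, this does not depend on the ordering.

Swap two consecutive steps that do not conflict, keeping their seeds and contacts. Neither node is a contact of the other, so the result is a history. Neither step writes a record that the other touches, so both read and write the same values as before. The final records and the causal order are therefore unchanged.

Any two linear extensions are connected by swaps of consecutive incomparable elements, and incomparable steps do not conflict. So the histories with given contact lists and causal order correspond exactly to the linear extensions of that order. They all produce the same network, and by (9) they are equally likely. $\square$

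The bound range is small when nodes have few ancestors within $C$. Let $a(z)=|\{z'\in C:z'\preceq z\}|$.

**Corollary 5** *For every partial order, $\pi_z(\tau)\ge\sigma(\tau)^{a(z)}$. In particular, fix $\delta$ and $v/c\in(0,1)$, and let $c\to\infty$. If all but $o(c)$ nodes have $a(z)\le A$, where $A=o(\ln c)$, then $\Delta^*/w\to0$.*

*Proof of Corollary 5.* Multiply the coordinates of all $z'\preceq z$ by $\sigma(\tau)$, and leave the others unchanged. This linear map sends $\mathcal O$ into $\{x\in\mathcal O:x_z\le\sigma(\tau)\}$. Its determinant is $\sigma(\tau)^{a(z)}$, which proves the first claim.

Fix $\tau_0<\tau_1$ with $\sigma(\tau_1)<v/c$. Then $\tau_1$ is admissible for large $c$. Take $S=\{z:a(z)\le A\}$ in (4) to get $\Delta^*\le o(c)+c^{1/2+o(1)}$. $\square$

For attachment and copying models, the rate is polynomial. These models need not overwrite records, since each link can be stored with its newer endpoint. The classifier may still use links in both directions.

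**Corollary 6** *Consider a local growth rule that never overwrites a record. Let $r=1+c(\alpha+k\beta)/\omega>1$ be the factor by which the total weight grows while $C$ arrives. Let $\rho=1-r^{-k}$ and $s=v/c\in(0,1)$. Fix $k,r,s,\delta$, and let $c\to\infty$. Then*

$$\mathbb E\,\frac{\Delta^*}w=\begin{cases}O(c^{-1/2})&\text{if }\rho<s,\\[2pt] O(c^{-\zeta})\text{ for every }\zeta<\dfrac{\ln\rho}{\ln(\rho s)}&\text{if }\rho\ge s.\end{cases} \tag{10}$$

*The constants do not depend on the program, the base network, or the classifier.*

*Proof of Corollary 6.* Without overwriting, a step can reach a node of $C$ only through a chain of contacts. So $\prec$ is the transitive closure of the contact relation on $C$.

Generate each draw in two stages. First choose a source of weight, in proportion to the weight it has contributed. The possible sources are the base network, an earlier step, and the current step. Then choose a node in proportion to the weight it received from that source. The contributed totals are deterministic, so the sources of different draws are independent.

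If the source is an earlier step $i$, say that the draw *refers* to $i$. The node drawn is then arrival $i$ or one of its contacts. By induction, every ancestor of an arrival can be reached from it by following references.

Let $m=\omega/(\alpha+k\beta)$. Start from a given arrival $z$, and scan the earlier steps $i$ in decreasing order. If $j$ arrivals have been reached, counting $z$, then at most $kj$ of their draws are unresolved. Each refers to $i$ independently, with conditional probability at most $1/(m+i)$. So $i$ is reached with probability at most

$$1-e^{-kjh_i},\qquad\text{where }h_i=\ln\frac{m+i}{m+i-1}.$$

This is the probability of a birth within time $h_i$ in a Yule process with $j$ individuals, each giving birth at rate $k$. Since $\sum_ih_i\le\ln r$, the count $a(z)$ is dominated by the size at time $\ln r$ of that process started from one individual. That size is geometric, so for integers $A\ge0$,

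$$Pr\{a(z)>A\}\le\rho^A. \tag{11}$$

Fix $\tau_0<\tau_1$ with $\sigma(\tau_1)<s$, and write $s_0=\sigma(\tau_0)$. For $S=\{z:a(z)\le A\}$, Corollary 5 and (11) give

$$\mathbb E|C-S|\le c\rho^A,\qquad\mathbb E\sum_{z\in S}\frac1{\pi_z(\tau_0)}\le c\sum_{j=1}^A\rho^{j-1}s_0^{-j}.$$

Apply (4) and Jensen's inequality. If $\rho<s$, take $s_0>\rho$ and $A=c$. Then $S=C$, and the last sum over $j$ is bounded.

If $\rho\ge s$, take $A=\lceil\ln c/\ln(1/(\rho s_0))\rceil$. Both terms of (4) then have expectation $O(c\rho^A)$, and $\rho^A\le c^{-\ln\rho/\ln(\rho s_0)}$. Choose $s_0$ sufficiently close to $s$. $\square$

Finally, we compare Theorem 1 with all other methods. Fix $\prec$ and $\delta$, and write $\Delta^*(v)$ to show the number of labels. Consider estimators, possibly randomized, that see $\prec$, the whole arrival order, and $\ell_z$ for the first $v$ arrivals. Let $R(v)$ be the infimum of the ranges $R$ for which some such estimator is within $R$ of $E_C$ with probability at least $1-\delta$, for every $\ell\in\{0,1\}^C$. Since $E_V$ is observed, estimating $E_C$ is the same problem as estimating $E_W$.

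Let $p_z$ be the probability that $z$ is among the first $v$ arrivals. With the convention $1/0=\infty$, define

$$\Phi(v)=\min_{S\subseteq C}\left\{|C-S|+\sqrt{\ln(1/\delta)\sum_{z\in S}1/p_z}\right\}.$$

**Theorem 7** *Let $\delta\le0.01$ and $1\le v<v'<c$, and suppose $\eta=(v'-v)/c\ge\sqrt{2\ln(2/\delta)/c}$. For every partial order,*

$$\frac{\sqrt\eta}7\,\Delta^*(v')\;\le\;\Phi(v)\;\le\;\frac{320\,c}{c-v}\,\big(R(v)+1\big). \tag{12}$$

*The second inequality does not require $v'$.*

So, given labels for an extra fraction $\eta$ of $C$, Theorem 1 matches the best possible range, up to one error and a factor that depends only on $\eta$.

The proof uses two standard facts. A sum of independent Bernoulli variables with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$, and at most $\lceil\mu\rceil$ with probability at least $1/2$ [23]. Also, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for all distributions $P,Q$ and events $A$ [24, Lemma 2.6].

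*Proof of Theorem 7.* Let $L=\ln(1/\delta)$ and $w=c-v$.

For the first inequality, set $\sigma(\tau_0)=v/c$ and $\sigma(\tau_1)=v/c+\eta/2$. By Hoeffding's inequality, $Pr\{\mathrm{Bin}(c,\sigma(\tau_1))>v'\}\le e^{-c\eta^2/2}\le\delta/2$. So $\tau_1$ is admissible for $v'$ labels. Since $\sigma'\le1/4$, we have $\tau_1-\tau_0\ge2\eta$. At $\tau_0$, the event $B\ge v$ has probability at least $1/2$, so $\pi_z(\tau_0)\ge p_z/2$. Also $\ln(4/\delta)\le1.31L$. Substituting in (4) gives $\Delta^*(v')\le7\Phi(v)/\sqrt\eta$.

For the second inequality, let $b_z=\min(1,\lambda/p_z)$ and $b=\sum_zb_z$. The product $\lambda b$ increases continuously from $0$ to $\infty$ with $\lambda$. Choose $\lambda$ so that $\lambda b=L$. For $S=\{z:p_z\ge\lambda\}$, we have $b=|C-S|+\lambda\sum_S1/p_z$. Therefore

$$\Phi(v)\le b+\sqrt{Lb/\lambda}=2b,\qquad\sum_zp_zb_z^2\le\lambda b=L. \tag{13}$$

Let $U=\{z:p_z\le1/8\}$. Call an arrival order *good* if

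$$\sum_{z\in V}b_z^2\le4L\qquad\text{and}\qquad\sum_{z\in V\cap U}b_z\le\frac12\sum_{z\in U}b_z.$$

By Markov's inequality, each condition fails with probability at most $1/4$. So the order is good with probability at least $1/2$.

Every node has $b_z\ge\min(1,\lambda)$, and every node outside $U$ has $b_z\le8\min(1,\lambda)$. Bounding the sums over $U$ and $C-U$ separately, a good order satisfies

$$b\le2\sum_{z\in W}b_z+\frac{8c}w\sum_{z\in W}b_z\le\frac{10c}w\sum_{z\in W}b_z. \tag{14}$$

Suppose an estimator $\hat E$ achieves a range $R<wb/(160c)-1$. Let $Q_+$ and $Q_-$ draw the $\ell_z$ independently of each other and of the arrival order, with means $\frac12+b_z/16$ and $\frac12-b_z/16$, respectively.

Fix a good order. Under $Q_\pm$, the sum $E_W$ is independent of the observations and has mean $w/2\pm\sum_Wb_z/16$. By (14), $\sum_Wb_z/16>R+1$. So

$$Q_+\{E_W>w/2+R\}\ge\tfrac12,\qquad Q_-\{E_W<w/2-R\}\ge\tfrac12.$$

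Bounding KL divergence by $\chi^2$ divergence at each node, the two laws of the observations have KL divergence at most

$$\sum_{z\in V}\frac{(b_z/8)^2}{(7/16)(9/16)}\le\frac{16L}{63}<\frac L3.$$

Let $A$ be the event $\hat E-E_V\le w/2$. Given a good order, the failure probabilities under $Q_+$ and $Q_-$ sum to at least

$$\tfrac12\big(Q_+(A)+Q_-(A^c)\big)\ge\tfrac14\delta^{1/3}.$$

Averaging over orders gives $2\delta\ge\delta^{1/3}/8$, so $\delta\ge1/64$, a contradiction. Hence $R(v)+1\ge wb/(160c)$, and (13) completes the proof. $\square$

## 3 Analysis, Requirements, and Extensions

First consider an ordinary cohort. There $\pi_z=\sigma$, and Lemma 2 is an equality. If $v$ is at least a large multiple of $\ln(2/\delta)$, we may take $\sigma(\tau_0)=v/(4c)$ and $\sigma(\tau_1)=v/(2c)$ in (4). The range $\Delta^*/w$ is then $O\big((1+v/w)\sqrt{\ln(4/\delta)/v}\big)$, which recovers the order of the bound in [8].

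For other partial orders, the weights matter. Start with $m$ base nodes, and let $v=w=m$. Let each arrival draw one uniform contact and take label 1 exactly when that contact is not a base node. A classifier that always predicts 0 has limiting error rate $1-\ln2\approx0.31$ on $V$ and $1-\ln(3/2)\approx0.59$ on $W$. So the unweighted holdout bound fails with probability tending to one. By Corollary 6, our expected range is $O(m^{-0.36})$. The same range holds however the labels are inherited.

The logarithmic condition in Corollary 5 has the right order. Let $v=c/2$, and let $\prec$ consist of disjoint chains of length $A\ge8\ln c$. By Hoeffding's inequality, a node in the top quarter of its chain has $p_z\le2\pi_z(0)\le2e^{-A/8}\le2/c$. So $\Phi(v)$ has order $c$. By Theorem 7, no method that is valid for every labeling has a vanishing range for the error rate.

The extra labels in Theorem 7 cannot be dropped. Split $C$ into equal thirds $X$, $Y$, and $Z$. Let all of $X$ precede all of $Y$, with no other relations, and let $v=c/2$. The number of nodes of $X\cup Y$ in $V$ is hypergeometric, symmetric about $c/3$, with standard deviation of order $\sqrt c$. So $p_z$ has order $c^{-1/2}$ on $Y$, and $\Phi(v)=O(c^{3/4})$ for fixed $\delta$. But with probability at least $1/2$, no node of $Y$ is labeled, so $R(v)\ge c/6$.

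To apply Theorem 1, we need the causal order. If each node links to its contacts and no record is overwritten, the order is reachability along the directed links. Otherwise, we need a log of the records each step touched and wrote, including contacts that did not become links. We do not need the contents of those records or the program. If every arrival overwrites the same record, the order is a chain and the bound is uninformative. This is unavoidable, since that record could count arrivals and trigger a change of labels after the last validation node.

We also need the inclusion probabilities. Uniform linear extensions can be sampled exactly in expected time $O(c^3\ln c)$ [25], so simulation gives confidence bands for the functions $\pi_z$. The proof of (3) remains valid with any positive numbers $q_z$ in place of $\pi_z(\tau)$ in $T$, provided the $e_z$ are chosen so that

$$(1-e_z)q_z\le\pi_z(\tau-\lambda/q_z)\le\pi_z(\tau+\lambda/q_z)\le(1+e_z)q_z.$$

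The bands supply such numbers, and their failure probability is added to $\delta$.

Two extensions follow directly. For a finite family $H$ of holdout classifiers, replacing $\ln(4/\delta)$ by $\ln(4|H|/\delta)$ makes Theorem 1 simultaneous over $H$. The validation labels may then be used to select a classifier.

Also, accurate classifiers can be validated without knowing the order. Apply Lemma 2 with $t_z=-\ell_z$, followed by Markov's inequality and Corollary 5. For admissible $\tau$, with probability at least $1-\delta$,

$$\sum_{z\in C}\ell_z\,\sigma(\tau-1)^{a(z)}\le E_V+\ln(2/\delta).$$

This bounds the number of errors among nodes with $a(z)\le A$. A tail bound such as (11) controls the number of remaining nodes.

We do not determine the optimal range when the causal order is hidden. It also remains open whether bounds of the same strength can be computed in nearly linear time.
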